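# Coordination under private similarity in infinite team Markov games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When no state is ever visited twice, agents can follow precedent only by judging which past states resemble the present one. We determine how far these judgments may differ before coordination fails. Each agent runs approximate biased adaptive play with its own notion of similarity, and the agents' actions drive the state. We measure their disagreement at time $t$ by a volume ratio $M(t)$, the *mismatch*. For nondecreasing mismatch and transition densities bounded above and below, we prove that optimal coordination emerges in every regular team game, for all standard choices of parameters, if and only if $\liminf M(t)/\ln\ln t=0$. Agents with different fixed norms therefore always coordinate, but the worst-case time is $\exp(\exp(\Theta(M)))$. Agents whose bandwidths shrink with different exponents can miscoordinate forever, however small the difference.

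**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Theory

**Keywords:** Team Markov games, conventions, adaptive play, nearest neighbors, private representations

## 1. INTRODUCTION

A team that has several optimal joint actions and cannot communicate must somehow select one of them. A classical mechanism is precedent: each agent looks at a few past plays and responds to what the others did. Young's adaptive play [17] and the biased adaptive play (BAP) of Wang and Sandholm [16] make this mechanism precise for finite games. Melo and Ribeiro [13] carried it to infinite state-spaces. Their *approximate* BAP (ABAP) takes as precedents the past plays nearest to the current state.

This step introduces an assumption that has no counterpart in finite games: all agents agree on what "nearest" means. Independently designed agents will scale the coordinates differently or tune different bandwidths. Heterogeneous teams are one of the motivations of [13], and the issue is much older. Lewis's account of convention requires common standards for extrapolating from precedent [12, 7]. How much must actually be common?

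We answer this question for ABAP. At time $t$, each agent consults a neighborhood of volume about $1/t$. Let $M(t)/t$ be the volume of the Minkowski sum of these neighborhoods. We show that a convention forms once $\ln\ln t$ exceeds a constant multiple of $M(t)$. We also show that, in a simple collision-avoidance game, none forms while $\ln\ln t$ stays below another constant multiple of $M(t)$. The two bounds give an exact criterion for any number of agents. They hold when the agents' actions affect the transitions, a case that [13] discusses but does not analyze.

Several lines of work are close to ours. Steiner and Stewart [15] and Argenziano and Gilboa [5] study how reasoning by similarity selects an equilibrium. Altabaa, Yongacoglu and Yüksel [4] allow each agent a private fixed quantizer and prove that its policy updates are near-best responses. Dasgupta and So [8] prove online consistency of the nearest neighbor rule when the labels come from a fixed function. Here the labels are produced by other learners. Hutchcroft, Rospuskova and Tamuz [11] relate local coordination to the geometry of a fixed network.

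The closest probabilistic model is the coloring process of Preater [14] and Aldous [2], in which each new point copies its nearest predecessor in one common metric. Basdevant, Blanc, Curien and Singh [6] protect a monochromatic ball by excluding long chains of invaders at every scale. We borrow this idea in Lemma 11, where we must also obtain the correct exponential order of its cost. Our negative result follows the nucleation picture of bootstrap percolation [1] and resembles row-and-column growth on the Hamming plane [10]. To our knowledge, no earlier work gives a threshold or a time scale for coordination under private similarities.

Sections 2 and 3 set up the learning rule and the games. Section 4 states the results, Section 5 applies them, and Section 6 examines the hypotheses. The two main estimates are proved in the Appendix.

## 2. BIASED ADAPTIVE PLAY

### 2.1 Team strategic games

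There are $N\ge2$ players with finite action sets $\mathcal A_k$, and $\mathcal A=\times_k\mathcal A_k$. For $a\in\mathcal A$, we write $a_{-k}$ for the actions of the players other than $k$. The players share one payoff function, whose set of maximizers is $D\subset\mathcal A$. As in [16], they respond in the *virtual game*, which pays 1 on $D$ and 0 elsewhere.

One family of games will be important. In the **collision game** with $h$ slots and $q\ge N$ channels, each player chooses a channel for every slot, so $\mathcal A_k=\{1,\dots,q\}^h$. A joint action is in $D$ if no two players use the same channel in the same slot.

### 2.2 The learning rule

Fix a memory $m$ and a sample size $K\le m$. Given $m$ precedents, player $k$ samples $K$ of them uniformly without replacement and acts as follows.

1. If all sampled plays have the same $a_{-k}$ and at least one lies in $D$, the player repeats its own action from the most recent sampled play in $D$.
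2. Otherwise, it chooses uniformly among the best responses, in the virtual game, to the empirical distribution of $a_{-k}$ in the sample.

Players randomize independently. In a repeated game the precedents are the last $m$ plays. We call $(m,K)$ *standard* if $m\ge K(N+2)$, which is the condition used in [16, 13].

If every precedent of every player equals the same $a^*\in D$, then $a^*$ is played. We also need the following form of the absorption argument of [17, 16].

**Lemma 1.** *Let $(m,K)$ be standard. In a repeated game, start from any $m$ plays. With probability at least $\big(|\mathcal A|\binom mK^N\big)^{-2m}$, the last $m$ of the next $2m$ plays all equal one element of $D$.*

PROOF. Group the rounds in blocks of $K$, with block 0 consisting of the last $K$ initial plays. Throughout block 1, let each player sample block 0 and make one fixed choice. This produces $K$ copies of some $a^1$.

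Fix $a^\circ\in D$. If block $i$ consists of copies of $a^i\notin D$, let player $i$ sample block $i$ throughout block $i+1$, while the others keep their samples and choices. Either player $i$ can complete $a^i_{-i}$ to an element of $D$, and we let it do so, or it is indifferent, and we let it choose $a^\circ_i$. Hence some block $i\le N+1$ consists of copies of an element of $D$. All sampled blocks are still in memory because $m\ge K(N+2)$. From then on, let everyone sample the last $K$ plays. Each prescribed round has probability at least $\big(|\mathcal A|\binom mK^N\big)^{-1}$. □

## 3. MARKOV MODELS AND SIMILARITY

### 3.1 Team Markov games

The state-space is the torus $\mathcal X=\mathbb R^p/\mathbb Z^p$, and $|\cdot|$ denotes volume. In round $t=1,2,\dots$ the players observe $X(t)$, choose a joint action $A(t)$ and receive a common bounded reward. The next state has density $f(\cdot\mid X(t),A(t))$. We assume that

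$$\kappa^{-1}\le f\le\kappa$$

for some $\kappa\ge2$, and that the density of $X(1)$ obeys the same bounds.

Let $Q^*$ be the optimal discounted $Q$-function, which the players know, as in [13]. Put $D(x)=\arg\max_aQ^*(x,a)$. We call the game *regular* if $D$ is constant in a neighborhood of almost every state.

If the reward is the indicator of a fixed nonempty set $D\subset\mathcal A$, then $Q^*$ equals this indicator plus a constant. The collision game thus defines a regular team Markov game under any transition density.

### 3.2 Private similarities

**Definition 2.** *The* similarity *of player $k$ is a family of origin-symmetric convex bodies $B_k(v)\subset\mathbb R^p$, $v>0$, such that $|B_k(v)|=v$ and, for a fixed $\alpha>0$,*

$$B_k(\theta v)\subset\theta^\alpha B_k(v)\qquad(0<\theta\le1).\tag{1}$$

*The player ranks states $y$ by $d_k(x,y)=\inf\{v:y-x\in B_k(v)+\mathbb Z^p\}$. The* mismatch *of the team is*

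$$M(t)=t\,|G(1/t)|,\qquad\text{where } G(v)=B_1(v)+\dots+B_N(v).$$

Every norm defines a similarity with $\alpha=1/p$. Condition (1) also lets different directions shrink at different rates. By the Brunn–Minkowski inequality $M\ge N^p$, and equality holds for a common similarity. If every player uses a norm, $M$ is constant.

Throughout, we assume that $M$ is eventually nondecreasing. We fix $t_*\ge3$ such that $M$ is nondecreasing on $[t_*,\infty)$ and $G(1/t_*)\subset[-\frac14,\frac14]^p$.

## 4. APPROXIMATE BAP WITH PRIVATE SIMILARITIES

For the first $T_0\ge m$ rounds, the players explore by acting uniformly at random. Afterwards, the precedents of player $k$ at a state $x$ are the $m$ earlier plays whose states are nearest to $x$ under $d_k$, with ties broken by recency. The player applies the rule of Section 2.2 with the set $D(x)$.

**Definition 3.** *A state $x$ is* settled at time $t$ *if there is $a^*\in D(x)$ such that, in round $t$ and all later rounds, every precedent of every player at $x$ equals $a^*$. The team* coordinates *if almost every state is eventually settled.*

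Our main result identifies the similarities under which coordination is guaranteed.

**Theorem 4.** *For given similarities, the following statements are equivalent.*

*(a) For every regular game, all standard $(m,K)$ and all $T_0\ge m$, the team coordinates with probability 1.*

*(b) For every regular game, all standard $(m,K)$ and all $T_0\ge m$, we have $\mathbb P[A(t)\in D(X(t))]\to1$.*

*(c) $\displaystyle\liminf_{t\to\infty}\frac{M(t)}{\ln\ln t}=0$.*

The intuition is as follows. Each player responds to the others' plays in its own neighborhood, and those plays responded to plays in the others' neighborhoods. A convention therefore sustains itself only when it occupies a whole translate of $G(1/t)$. Such a region contains about $M$ plays, and the chance of capturing them is $e^{-\Theta(M)}$. A new opportunity arises only when the history has grown by a constant factor, so there are about $\ln t$ opportunities by time $t$. The next two theorems make this precise.

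**Theorem 5.** *Let $(m,K)$ be standard. There is $C$, depending only on $p,\alpha,\kappa,N,m,K,|\mathcal A|$, with the following property. Suppose that*

$$\ln\ln t\ge C\,M(t),\qquad t^{1/5}\ge\max\{t_*,2T_0\},$$

*and that $D$ is constant on $x+G(t^{-1/5})$. Then*

$$\mathbb P[x\text{ is not settled at time }t]\le\exp\big(-(\ln t)^{1/5}\big).$$

PROOF. See Appendix B. □

**Theorem 6.** *Fix $p,\alpha,\kappa,N,K$ and $\eta>0$. There are a collision game and constants $c,C>0$, all depending only on these parameters, with the following property. For all similarities, all transition densities, all $m\ge K$ and all $t>T_0\ge C(mt_*)^2$,*

$$\mathbb P[A(t)\in D]\le\eta+C\int_{\sqrt{T_0}}^{t}e^{-c\,m\,M(s)}\,\frac{ds}{s}.$$

*For $t\le T_0$ this probability is at most $\eta$.*

PROOF. See Appendix C. □

PROOF OF THEOREM 4. Assume (c), and apply Theorem 5 along a sequence of times on which $M(t)/\ln\ln t\to0$. Every state near which $D$ is constant is then eventually settled with probability 1. Fubini's theorem gives (a).

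Assume (a). Consider the states $x$ whose precedents in round $t$ do not all equal a single element of $D(x)$. This set is determined before $X(t)$ is drawn, and none of its states is settled at time $t$. Its expected volume therefore tends to zero. Since $f\le\kappa$, (b) follows.

If (c) fails, then $M(s)\ge\delta\ln\ln s$ for some $\delta>0$ and all large $s$. Apply Theorem 6 with $\eta<1/2$ and a standard pair with $cm\delta\ge2$. For large $T_0$,

$$\sup_t\mathbb P[A(t)\in D]\le\eta+\frac{2C}{\ln T_0}\le2\eta,\tag{2}$$

so (b) fails. □

Since $\eta$ is arbitrary, (2) describes an almost complete failure. If $M(t)/\ln\ln t\to\infty$, then $\delta$ is arbitrary too, and (2) holds for *every* $(m,K)$.

For fixed norms, the two theorems determine the time to coordinate.

**Corollary 7.** *Fix a standard $(m,K)$ and the game of Theorem 6. There are $c,C>0$ with the following property. If the players use norms with mismatch $M\ge C$, and $C(mt_*)^2\le T_0\le\exp(e^M)$, then*

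$$\mathbb P[A(t)\in D]\le2\eta\quad\text{for }t\le\exp(e^{cM}),$$

$$\mathbb P[A(t)\in D]\ge1-\eta\quad\text{for }t\ge\exp(e^{CM}).$$

PROOF. The integral in Theorem 6 is at most $e^{-cmM}\ln t$, which gives the first bound after decreasing $c$. For the second, integrate Theorem 5 over $x$ and use $f\le\kappa$ as above. □

## 5. ILLUSTRATIVE EXAMPLES

We consider two players on the two-dimensional torus.

**Example 1: different units.** The players use the norms $\max\{\lambda|x_1|,|x_2|\}$ and $\max\{|x_1|,\lambda|x_2|\}$, with $\lambda\ge1$. Then $M=\lambda+2+1/\lambda$, and we may take $t_*=16\lambda$. They coordinate in every regular game. In the collision game, the time they need is doubly exponential in $\lambda$.

**Example 2: different bandwidth exponents.** Player $k$ uses rectangles with sides $v^{\theta_k}$ and $v^{1-\theta_k}$, where $0<\theta_k<1$. Such choices arise in nonparametric regression from different assumptions on the smoothness in each coordinate. Here

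$$M(t)=2+t^{\theta_1-\theta_2}+t^{\theta_2-\theta_1}.$$

Each player would eventually predict, at almost every state, any fixed partner strategy that is locally constant almost everywhere. Each also coordinates with a copy of itself. Yet if $\theta_1\ne\theta_2$, then (2) holds for every $(m,K)$.

**Example 3: the threshold.** Player 1 uses squares. Player 2 uses rectangles with sides $\sqrt v\,g(1/v)$ and $\sqrt v/g(1/v)$, where $g(t)=(\ln\ln t)^\omega$ for large $t$ and $\omega>0$. Then $M=2+g+1/g$. The guarantee of Theorem 4 holds exactly when $\omega<1$.

## 6. DISCUSSION

**The case of a common norm:** Convergence for a common norm is asserted in [13] for Harris recurrent state processes that the players do not control. The argument there treats ABAP near a state as BAP. This needs further justification, because the $m$ nearest plays need not be the $m$ most recent, and they depend in turn on plays farther away. Lemmas 9–11 provide that justification under our stronger assumption on the densities. We assume regularity directly because continuity of $Q^*$ does not imply it: two action values may agree exactly on a nowhere dense closed set of positive volume.

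**Strict equilibria:** The failure does not depend on ties at the optimum. Theorem 6 also holds for the three-player game in which everyone must choose the same one of $q$ actions, when $q$ is large and two of the players share a similarity. See Appendix C.3.

**Initial exploration:** A long exploration phase makes failure likely, but it is not needed for failure to occur. Theorem 4 remains true if (a) and (b) are restricted to $T_0=m$. This is also shown in Appendix C.3.

**Scope:** The negative result concerns ABAP with uniform tie-breaking. Agents who know $Q^*$ and have agreed on an ordering of the joint actions can simply play the first optimal one. What the result shows is that following precedent also relies on a prior agreement, namely on similarity, and that it tolerates very little error in this agreement. Oscillating mismatch, similarities learned from data and simultaneous learning of $Q^*$ remain open.

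## APPENDIX

## A. PRELIMINARY RESULTS

We use three standard inequalities.

* **Chernoff bounds.** Let $Y$ be a sum of adapted indicators. If their conditional means always sum to at most $\mu$, then $\mathbb P[Y\ge2\mu]\le e^{-\mu/3}$. If they always sum to at least $\mu$, then $\mathbb P[Y\le\mu/2]\le e^{-\mu/8}$.
* **Lovász local lemma** [3]. Consider finitely many events $E$, each determined by a subset of a family of independent variables. Suppose that, for each event, the events sharing a variable with it (itself included) have total probability at most $1/4$. Then none occurs with probability at least $\prod_E(1-2\mathbb P[E])\ge\exp(-4\sum_E\mathbb P[E])$.
* **Loomis–Whitney inequality** (see [9]). Let $\varphi_0,\dots,\varphi_p\ge0$ be functions on a product of $p+1$ probability spaces, where $\varphi_i$ does not depend on coordinate $i$. Then $\mathbb E\prod_i\varphi_i^{1/p}\le\prod_i(\mathbb E\varphi_i)^{1/p}$.

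**Lemma 8.** *Let $B,B'\subset\mathbb R^p$ be origin-symmetric convex bodies. The following hold with constants depending only on $p$.*

*(a) $|B+B'|\,|B\cap B'|\le C|B||B'|$.*

*(b) $|B'\cap\lambda B|\ge c\min\{\lambda|B'\cap B|,|B'|\}$ for $\lambda\ge1$.*

*(c) If $B\subset B'$, then $B'\subset C(|B'|/|B|)B$.*

*(d) For every compact $U$ there are at most $3^p|U+B|/|B|$ disjoint sets $z+B/3$, with $z\in U$, such that $y+B$ contains one of them for each $y\in U$. We call these sets the $B$-cells of $U$.*

PROOF. By John's theorem, a symmetric convex body lies between an ellipsoid and $\sqrt p$ times that ellipsoid. Two ellipsoids can be diagonalized simultaneously. It therefore suffices to check (a)–(c) for axis-parallel boxes with sides $b_i$ and $b_i'$.

For (a), use $(b_i+b_i')\min\{b_i,b_i'\}\le2b_ib_i'$. For (b), either $B'\subset\lambda B$, or one side of the intersection is multiplied by $\lambda$. For (c), all ratios $b_i'/b_i$ are bounded below, so each is at most a constant times their product.

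For (d), take a maximal disjoint family. If $y\in U$, then $y+B/3$ meets some $z+B/3$, and hence $z+B/3\subset y+B$. □

## B. PROOF OF THEOREM 5

In this appendix, $c$ and $C$ denote constants depending only on the parameters listed in the theorem. Write $M=M(t)\ge2$. By enlarging the constant in the theorem, we may assume that $t$ exceeds any given constant.

We construct a sequence of trials, each of which settles $x$ with probability at least $e^{-CM}$. A trial creates a convention at a tiny seed, grows it to a region shaped like $G$, and protects it forever.

### B.1 Construction of a trial

Let $\Pi$ be a unit-intensity Poisson process on $(0,\infty)\times\mathcal X\times[0,\kappa]$. We call the first coordinate *clock time*. After each play, take the next state to be the location $y$ of the first later point $(s,y,u)$ for which $u$ is at most the current transition density at $y$. This gives the correct law, and the rounds occur at the times of a rate-one Poisson process. The players' randomizations are additional independent marks on the points.

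Points with $u\le1/\kappa$ always become plays, and we call them *sure*. We split them by the value of $u$ into $N$ *colors*, each of rate $1/(N\kappa)$.

Define the constants

$$\beta=\frac1{1+\alpha/2},\qquad\mu_i=2^{(1-\beta)i},\qquad C_1=2N(m+2)3^p+2\kappa,$$

$$\ell_i=\lceil e^4NC_1\mu_i\rceil,\qquad R=1+\sum_{i\ge0}\ell_i2^{-\alpha\beta i}.$$

The series converges because $1-\beta=\alpha\beta/2$.

Let $n=\lfloor\sqrt{\ln t}\rfloor$. There is one trial for each integer $\nu\in[n/2,n-2]$, starting at clock time $\Theta_\nu=e^{\nu^2}\ge t^{1/5}$. Fix $\nu$ and set

$$\sigma=\Theta_\nu e^{\nu/2},\qquad w_i=\sigma^{-1}L^{-i},\qquad v=2^{-J-1}w_{6m+2},\qquad\tau=1/v.$$

Here $L=(4C_pM)^{1/\alpha}$, where $C_p\ge1$ is the constant of Lemma 8(c), and $J\ge0$ is the least integer with $2(J+2)RC_pM\le2^{\alpha(J+1)}$. Thus $J\le C\ln M$ and $\tau/\sigma\le M^C$. Since $M\le\nu$ and $\nu$ is large,

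$$\tau\le\Theta_\nu e^\nu,\qquad2^\nu\tau\le\Theta_{\nu+1}\le t.$$

By monotonicity of the mismatch, $|G(w)|\le Mw$ for $v\le w\le w_0$. Condition (1) and Lemma 8(c) now give, for all $k$ and $0\le i\le6m+1$,

$$4G(w_{i+1})\subset B_k(w_i),\qquad2(J+2)R\,G(v)\subset B_k(2^{J+1}v).\tag{3}$$

For $-1\le j\le J$, put

$$U_j=x+(j+2)R\,G(v),\qquad Z_j=\bigcup_k\big(U_j+B_k(2^{j+1}v)\big).$$

These sets increase with $j$. By (3) and $N\ge2$, we have $Z_J\subset x+G(w_{6m+2})$. The whole construction lies in $x+G(w_0)$. This set embeds in the torus, and $D$ is constant on it.

Let $V_\nu$ be the event that, by clock time $\Theta_\nu$, exploration has ended and no point of $\Pi$ has fallen in $x+G(w_0)$. The Markov and Chebyshev inequalities give

$$\mathbb P[V_\nu^c]\le\kappa Me^{-\nu/2}+4/\Theta_\nu.\tag{4}$$

### B.2 Seed, growth and protection

**Lemma 9.** *There is an event of probability at least $e^{-CM}$, determined by $\Pi$ during $(\Theta_\nu,\sigma]$, with the following property. Suppose that it and $V_\nu$ occur. Then, conditionally on $\Pi$ and on the history up to $\Theta_\nu$, with probability at least $c$ there is $a^*\in D(x)$ such that at clock time $\sigma$ all plays in $Z_J$ equal $a^*$ and $U_J$ contains $m$ plays.*

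PROOF. Divide the interval into $4m$ equal parts. Require that exactly one point of $\Pi$ falls in $x+G(w_0)$ during each part, and that all these points are sure. Require also that their locations satisfy

$$y_i\in x+\big(G(w_{2i})\setminus\tfrac12G(w_{2i})\big)\quad(i\le3m),\qquad y_i\in U_J\quad(i>3m).$$

Each target set has volume at least $v/2$. The probability of this event is therefore at least $e^{-\kappa M}(c\sigma v)^{4m}\ge e^{-CM}$.

For $0\le i\le3m$, $y\in x+G(w_{2i+2})$ and every $k$, (3) gives

$$x+G(w_{2i+2})\subset y+B_k(w_{2i+1})\subset x+\tfrac12G(w_{2i}).\tag{5}$$

Let $m<l\le3m$, and apply (5) with $y=y_l$ and $i=l-m-1$. It shows that the precedents at $y_l$ are $y_{l-m},\dots,y_{l-1}$ for every player. These plays thus evolve exactly as BAP in a repeated game. By Lemma 1, with probability at least $c$ the plays at $y_{2m+1},\dots,y_{3m}$ all equal some $a^*\in D(x)$.

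For $l>3m$, (5) with $i=2m$ shows that all precedents at $y_l$ are among $y_{2m+1},\dots,y_{l-1}$. So $a^*$ is played there too. Finally, none of $y_1,\dots,y_{2m}$ lies in $Z_J$. □

From now on, call a play *clean* if it equals $a^*$. Write $U=U_{-1}=x+R\,G(v)$.

**Lemma 10.** *There is an event of probability at least $e^{-CM}$, determined by $\Pi$ during $(\sigma,\tau]$, on which the conclusion of Lemma 9 implies the following. At clock time $\tau$, all plays in $U$ are clean, and $y+B_k(v)$ contains at least $m$ plays for every $y\in U$ and every $k$.*

PROOF. We use stages $j=J,J-1,\dots,0$. Stage $J$ is the interval $(\sigma,2^{-J}\tau]$, and stage $j<J$ is $(2^{-j-1}\tau,2^{-j}\tau]$. Let $S_{k,j}=G(v)\cap B_k(2^jv)$. During stage $j$ we require that:

1. no point of $\Pi$ falls in $Z_j\setminus U_j$;
2. for each $k$, every $S_{k,j}$-cell of $U_{j-1}$ receives at least $m$ points of color $k$.

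We claim that, at the start of stage $j$, all plays in $Z_j$ are clean and each set $y+B_k(2^{j+1}v)$ with $y\in U_j$ contains at least $m$ plays. For $j=J$ this follows from Lemma 9 and (3). During stage $j$, every new play in $Z_j$ falls in $U_j$, so its precedents lie in $Z_j$ and it is clean. Requirement 2 then gives the claim for $j-1$. The case $j=-1$, at clock time $\tau$, gives the conclusion.

It remains to bound the probability. We have $B_k(2^jv)\supset2^{\alpha j}B_k(v)$ and $B_k(v)\subset G(v)$. Lemma 8(b) therefore yields

$$|U_j|/|S_{k,j}|\le C\zeta_j,\qquad\text{where }\zeta_j=(j+2)^p(1+M2^{-\alpha j}).$$

By Lemma 8(a), $|Z_j|\le C2^jv\,\zeta_j$. Requirement 1 thus has probability at least $e^{-C\zeta_j}$.

The cells in requirement 2 lie in $U_j$, and there are at most $C\zeta_j$ of them. Since $|S_{k,j}|\ge v$, each relevant Poisson count has mean at least $c2^{-j}$. It reaches $m$ with probability at least $e^{-C(j+1)}$. All these events are independent, so their joint probability is at least

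$$\exp\Big(-C\sum_{j\le J}(j+1)\zeta_j\Big)\ge\exp\big(-C((J+2)^{p+2}+M)\big)\ge e^{-CM}.\qquad\square$$

**Lemma 11.** *There are events $H_i$, $i\ge0$, determined by $\Pi$ during $I_i=(2^i\tau,2^{i+1}\tau]$, with $\mathbb P[H_i]\ge\exp(-CM2^{-i})$. If they all occur and the conclusion of Lemma 10 holds, then every play ever made in $x+G(v)$ is clean.*

PROOF. Put $v_i=2^{-\beta i}v$, so that $\mu_i=2^i\tau v_i$. An *$i$-chain* is a sequence of $\ell_i$ points of $\Pi$ that fall in $U$ during $I_i$, in increasing order of time, with consecutive displacements in $\bigcup_kB_k(v_i)$. Let $H_i$ be the event that there is no $i$-chain and that, for each $k$, every $B_k(v_{i+1})$-cell of $U$ receives at least $m$ points of color $k$ during $I_i$.

*Protection.* Let $R_0=R$ and $R_{i+1}=R_i-\ell_i2^{-\alpha\beta i}\ge1$. We show by induction that all plays in $x+R_iG(v)$ up to clock time $2^i\tau$ are clean.

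During $I_i$, player $k$'s precedents at any $y\in U$ lie in $y+B_k(v_i)$, and $B_k(v_i)\subset2^{-\alpha\beta i}G(v)$. An unclean play must have an unclean precedent. Suppose that an unclean play occurs in $x+R_{i+1}G(v)$ during $I_i$, and follow unclean precedents backwards for $\ell_i-1$ steps. The path stays in $x+R_iG(v)$, so by the induction hypothesis all its plays occur during $I_i$. They form an $i$-chain, which is a contradiction.

*Probability.* Consider the points that fall in $U^+=x+(R+1)G(v)$ during $I_i$. We first fix their numbers. There are at most $CM2^i$ cells. The number of points of the relevant color in a cell has mean between $c\mu_i$ and $\mu_i$. Require each such number to lie in $[m,(m+2)\mu_i]$. For one cell this has probability at least $\exp(-Ce^{-c\mu_i})$.

The remaining points form an independent Poisson process. Its mean is at least $2^i$, because points that are not sure have rate $\kappa-1/\kappa\ge1$. Require its size to be at most twice its mean, which has probability at least $\max\{\frac12,1-2^{-i}\}$.

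Now condition on any numbers meeting these requirements, and label the points in each group in random order. The labeled points are independent. Their times are uniform on $I_i$ and independent of their locations. The sum of their location densities is everywhere at most $C_12^i\tau$.

For each ordered tuple of $\ell=\ell_i$ distinct labels, consider the event that it forms an $i$-chain. Fix a label and its position in the tuple, and integrate the other locations outwards from that position. After summing over labels, each step contributes a factor of at most $NC_1\mu_i$. The times are in the right order with probability $1/\ell!$. Hence the events involving a given label have total probability at most

$$\ell\,(NC_1\mu_i)^{\ell-1}/\ell!\le\ell e^{-3\ell}.$$

Since $\ell^2e^{-3\ell}\le1/4$, the local lemma applies. There are at most $C_12^i\tau|U^+|\le CM2^i$ labels. So the conditional probability of having no chain is at least $\exp(-CM2^ie^{-\ell})$. Altogether,

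$$\mathbb P[H_i]\ge\exp\big(-CM2^ie^{-c\mu_i}-C2^{-i}\big)\ge\exp(-CM2^{-i}).\qquad\square$$

### B.3 Conclusion

Call trial $\nu$ *successful* if the following hold:

* the Poisson events of Lemmas 9 and 10 and the events $H_0,\dots,H_{\nu-1}$ occur;
* either $V_\nu$ fails or the conclusion of Lemma 9 holds.

These Poisson events concern disjoint subintervals of $(\Theta_\nu,\Theta_{\nu+1}]$. Success is thus determined by clock time $\Theta_{\nu+1}$. Given the past up to $\Theta_\nu$, it has probability at least $e^{-C_0M}$ for a constant $C_0$.

There are at least $n/3$ trials. If $\ln\ln t\ge4C_0M$, they all fail with probability at most $\exp(-c(\ln t)^{1/4})$. By (4) and Lemma 11, the probability that in some trial $V_\nu$ fails, or some $H_i$ with $i\ge\nu$ fails, is at most $CMe^{-n/4}$. The probability that round $t$ occurs by clock time $\Theta_{n-1}$ is at most $\Theta_{n-1}/t\le e^{-n}$.

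Outside these events, some trial makes all plays in $x+G(v)$ clean forever, and its time $\tau$ precedes round $t$. After $\tau$, all precedents at $x$ lie in this set, so $x$ is settled. For large $t$, the exceptional probabilities sum to at most $\exp(-(\ln t)^{1/5})$. □

## C. PROOF OF THEOREM 6

We first show that, apart from rare accidents, a success requires every player to retrieve a special precedent. We then show that special precedents, while rare, cannot reproduce fast enough to become common.

### C.1 The collision game

Let $F=K(N-1)$ and $q=5F$. Say that two individual actions *resemble* each other if they agree in more than $h/(2F)$ slots. For $b\in D$, define $\mathcal R_b\supset D$ as follows.

* If $N=2$, then $a\in\mathcal R_b$ when $a\in D$, or $a_1$ resembles $b_1$, or $a_2$ resembles $b_2$.
* If $N\ge3$, then $a\in\mathcal R_b$ when some $N-1$ players have no collision among themselves. This set does not depend on $b$.

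**Lemma 12.** *Let $\rho=N(F+3)e^{-h/(12F)}$. Condition on the past, the current state and the players' samples, which are taken to be empty during exploration.*

*(i) If no sample contains a play in $D$, then $\mathbb P[A(t)\in\mathcal R_b]\le\rho$ for every $b$.*

*(ii) For $N=2$, we have $\mathbb P[A(t)\in D]\le\rho$ unless one player samples some $b\in D$ and the other samples a play in $\mathcal R_b$.*

*(iii) For $N\ge3$, we have $\mathbb P[A(t)\in D]\le\rho$ unless every player samples a play in $\mathcal R_b$.*

PROOF. Call a player *fresh* if it explores or uses step 2 of the rule. Sampled plays in which the other players collide do not affect its best responses. The remaining sampled plays contain at most $F$ actions of other players, and it can avoid all of these at once. Its channels are therefore independent across slots, each uniform on at least $4F$ allowed values.

Put $\rho_0=e^{-h/(12F)}$. By the Chernoff bound, a fresh action resembles any fixed action with probability at most $\rho_0$. Next, suppose that a fixed action resembles none of the actions that a fresh player avoids. Its channel is then allowed for that player in at least $h/2$ slots. So the player misses it in every slot with probability at most $(1-1/q)^{h/2}\le\rho_0$. Combining these two facts, two fresh players have no collision with probability at most $(F+1)\rho_0$.

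In (i) all players are fresh, and a union bound applies.

In (ii), we are done if both players are fresh. Otherwise one of them, say player 2, repeats $b_2$ from a sampled $b\in D$. If player 1 samples nothing in $\mathcal R_b$, then it is fresh and $b_2$ resembles none of the actions it avoids. Success then has probability at most $\rho_0$.

In (iii), a player who samples nothing in $\mathcal R_b$ is fresh and avoids nothing. It misses any other player's action with probability at most $\rho_0$. □

### C.2 Persistence of miscoordination

Let $\varepsilon\in(0,\eta)$ be small, and put

$$\Lambda=C_0\ln(1/\varepsilon),\qquad H=\lceil2\varepsilon^{-1}\ln(1/\varepsilon)\rceil,$$

so that $(1+\varepsilon)^{-H}\le\varepsilon$. Until the last step, the constants $c$, $C$ and $C_0\ge1$ depend only on $p,\kappa,N,K$. We choose first $C_0$, then $\varepsilon$, and then $h$ so large that $\rho\le\varepsilon^2/2$.

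Let $t_j=T_0(1+\varepsilon)^j$. For $j\ge2-H$, *batch $j$* consists of the rounds in $(t_{j-1},t_j]$. The batches with $j\le0$ belong to the exploration phase. Put

$$v_j=\frac{\Lambda m}{t_j},\qquad B_{k,j}=B_k(v_j),\qquad G_j=G(v_j),\qquad n_j=t_j|G_j|=\Lambda m\,M(1/v_j).$$

Fix $x\in\mathcal X$ and choose $L$ with $(L+2)(1+\varepsilon)^{-\alpha}\le L$. By (1), the windows $W_j=x+LG_j$ satisfy $W_j+2G_j\subset W_{j-1}$. Let $\mathcal Z_j\subset W_j$ be a maximal set containing $x$ for which the translates $z+G_j/2$ are disjoint. It has at most $(2L+1)^p$ elements, and the sets $z+G_j$ with $z\in\mathcal Z_j$ cover $W_j$.

If the constant in the hypothesis $T_0\ge C(mt_*)^2$ is large enough in terms of $\varepsilon$ and $\alpha$, then:

* $1/v_{1-H}\ge\sqrt{T_0}\ge t_*$, so $n_j$ is nondecreasing;
* batch $j$ has at most $2\varepsilon t_j$ rounds;
* the sets $W_j+4G_j$ embed in the torus.

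Call $y$ *sparse* for batch $j$ if some $y+B_{k,j}$ contains fewer than $m$ plays when the batch begins. We consider the batches up to the one containing round $t$. A *violation* occurs as soon as one of the following holds for such a batch $j$ and some $z\in\mathcal Z_j$.

* **(V1)** More than $\varepsilon^2n_j$ plays of batch $j$ located in $z+G_j$ are in $D$.
* **(V2)** For some $b$, more than $\Lambda^3\varepsilon^2n_j$ plays of batch $j$ located in $z+G_j$ are in $\mathcal R_b$.
* **(V3)** $j\ge1$, and more than $6\kappa2^p\varepsilon n_j$ plays located in $z+2G_j$ come from batch $j$ or from rounds up to $t_{j-H}$.
* **(V4)** $j\ge1$, and the sparse part of $z+G_j$ has volume greater than $N\varepsilon^2|G_j|$.

**Lemma 13.** *Let $\varepsilon$ be small enough. Consider a round of batch $j$ before which no violation has occurred, and let $z\in\mathcal Z_j$. Given the past, the probability that the state falls in $z+G_j$ and the action lies in $D$ is at most $\varepsilon|G_j|/4$. With $\mathcal R_b$ in place of $D$, it is at most $\Lambda^3\varepsilon|G_j|/4$.*

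PROOF. For $j\le0$ this follows from Lemma 12, so let $j\ge1$. Let $P$ and $P_b$ be the sets of earlier plays located in $z+2G_j$ whose actions lie in $D$ and in $\mathcal R_b$, respectively.

For $j-H<j'<j$, the set $z+2G_j$ lies in both $W_{j'}$ and $z+2G_{j'}$. By a volume comparison, it is covered by at most $7^p$ sets $z'+G_{j'}$ with $z'\in\mathcal Z_{j'}$. We use (V1), (V2) and $n_{j'}\le n_j$ for these batches, and (V3) for all other rounds. Since $H\varepsilon\le3\Lambda$,

$$\#P\le C\Lambda\varepsilon n_j,\qquad\#P_b\le C\Lambda^4\varepsilon n_j.\tag{6}$$

Suppose that $y\in z+G_j$ is not sparse. Then player $k$'s precedents at $y$ lie in $y+B_{k,j}\subset z+2G_j$, and each is sampled with probability $K/m$. The player therefore samples a member of a set $P'$ of plays with probability at most

$$g_k[P'](y)=\min\Big\{1,\ \frac Km\,\#\big(P'\cap(y+B_{k,j})\big)\Big\}.$$

For $\lambda\ge1$ we have

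$$\frac1{|G_j|}\int_{\mathbb R^p}\frac Km\,\#\big(P'\cap(y+\lambda B_{k,j})\big)\,dy=\lambda^pK\Lambda\,\frac{\#P'}{n_j}.\tag{7}$$

Below, averages are taken over $y\in z+G_j$. Sparse states and the term $\rho$ of Lemma 12 contribute at most $(N+1)\varepsilon^2$ to each average.

*Actions in $\mathcal R_b$.* By Lemma 12(i), (6) and (7), their average probability is at most $C\Lambda^2\varepsilon$.

*Actions in $D$, for $N=2$.* The intersection of a translate of $B_{1,j}$ with a translate of $B_{2,j}$ has volume at most $2^p|B_{1,j}\cap B_{2,j}|$. By Lemma 8(a), this is at most $Cv_j^2/|G_j|$. Sum over the pairs consisting of a play in $P$, with action $b$, and a play in $P_b$. The two samples are independent, so the exception in Lemma 12(ii) has average probability at most

$$C\,\#P\,\max_b\#P_b\ \Big(\frac{Kv_j}{m|G_j|}\Big)^2\le C\Lambda^7\varepsilon^2.$$

*Actions in $D$, for $N\ge3$.* We must average $\prod_kg_k$, where $g_k=g_k[P_b]$. Choose $e_1,\dots,e_p\in\bigcup_kB_{k,j}$ to maximize $|\det(e_1,\dots,e_p)|$, and let $e_i\in B_{k(i),j}$. Put $E=\sum_i[-1,1]e_i$. Cramer's rule gives $B_{k,j}\subset E$ for all $k$. Hence $G_j\subset NE\subset NpG_j$.

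On the parallelepiped $z+NE$, let $\varphi_i(y)$ be the supremum of $g_{k(i)}$ over the chord through $y$ in direction $e_i$. Then $\varphi_i$ does not depend on the $i$th coordinate in this basis, and

$$\varphi_i(y)\le\frac Km\,\#\big(P_b\cap(y+(2N+1)B_{k(i),j})\big).$$

Choose $k(0)\ne k(1)$, put $\varphi_0=g_{k(0)}$, and add a dummy coordinate numbered 0. By (6) and (7), each $\varphi_i$ has mean at most $C\Lambda^5\varepsilon$ on the parallelepiped. No player occurs more than $p$ times among $k(0),\dots,k(p)$, so $\prod_kg_k\le\prod_{i=0}^p\varphi_i^{1/p}$. By the Loomis–Whitney inequality, the exception in Lemma 12(iii) has average probability at most $C(\Lambda^5\varepsilon)^{1+1/p}$.

In both cases the average probability of $D$ is at most $C\Lambda^{10}\varepsilon^{1+1/p}$. For small $\varepsilon$ this is at most $\varepsilon/(4\kappa)$, and also $C\Lambda^2\varepsilon\le\Lambda^3\varepsilon/(4\kappa)$. The lemma follows from $f\le\kappa$. □

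We now bound the probability of a violation. Fix $j$ and $z$, and stop the counts in (V1) and (V2) after the first violation. By Lemma 13, their conditional means sum to at most half of their thresholds. Each stopped count therefore exceeds its threshold with probability at most $e^{-\varepsilon^2n_j/6}$. The count in (V3) involves at most $3\varepsilon t_j$ rounds, so the same bound holds for it.

For (V4), fix $k$ and consider the $B_{k,j}$-cells of $z+G_j$. There are at most $6^pn_j/(\Lambda m)$ of them. Call a cell *deficient* if it holds fewer than $m$ plays when batch $j$ begins. Let $u$ be the least integer exceeding $\varepsilon^2n_j/(\Lambda m)$.

Since $f\ge1/\kappa$, the Chernoff bound shows that any $u$ given cells are all deficient with probability at most $e^{-c\Lambda mu}$. There are at most $(e6^p/\varepsilon^2)^u$ choices of these cells. If $C_0$ is large, the probability that $u$ cells are deficient is thus at most $e^{-c\Lambda mu/2}\le e^{-c\varepsilon^2n_j/2}$.

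Every $y\in z+G_j$ that is sparse on account of player $k$ lies in a translate of $B_{k,j}$ centered at a deficient cell. If fewer than $u$ cells are deficient, such points have total volume at most $(u-1)v_j\le\varepsilon^2|G_j|$. Summing over $k$ bounds the probability of (V4).

From here on, constants may also depend on $\varepsilon$, $\alpha$ and $h$. They remain independent of $m$ and of the similarities. The numbers $1/v_j$ form a geometric sequence in $[\sqrt{T_0},t]$, and $M$ is nondecreasing there. Hence

$$\mathbb P[\text{violation}]\le C\sum_je^{-cmM(1/v_j)}\le C\int_{\sqrt{T_0}}^te^{-cmM(s)}\,\frac{ds}s=:\Delta.$$

Finally, let $j$ be the batch of round $t$. Since $x\in\mathcal Z_j$, Lemma 13 gives

$$\mathbb P[X(t)\in x+G_j,\ A(t)\in D]\le(\varepsilon+\kappa\Delta)\,|G_j|.$$

Integrating over $x\in\mathcal X$ and dividing by $|G_j|$ proves the bound for $t>T_0$. For $t\le T_0$, the probability of $D$ is at most $\rho\le\eta$. □

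### C.3 The two variants of Section 6

*Strict equilibria.* Let three players be paid only when they all choose the same one of $q$ actions, and suppose that $B_3=B_2$. In the proof above, replace $D$ by the larger set $D'=\{a:a_1\in\{a_2,a_3\}\}$. Take $\mathcal R_b=\{a:a_2=a_3\}$ and $\rho=2/q$.

Player 1 acts uniformly unless it samples a play in $\mathcal R_b$. Each of players 2 and 3 acts uniformly unless it samples a play in $D'$. Hence Lemma 12(i) holds. Moreover, $D'$ has probability at most $\rho$ unless player 1 samples a play in $\mathcal R_b$ and another player samples a play in $D'$. Since $G\subset2(B_1+B_2)$, the two-player estimate in Lemma 13 applies to the pairs $(1,2)$ and $(1,3)$. The rest of the proof is unchanged.

*Short exploration.* Suppose that (c) fails and $T_0=m$. Take the game and the parameters used for (2), and fix a large $T_1$. Define a new law $\mathbb P'$ as follows: in each of the first $T_1$ rounds, given the state and the samples, condition the joint action on lying outside $D$.

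No sample in these rounds contains a play in $D$. By Lemma 12(i), each $\mathcal R_b$ then has conditional probability at most $\rho/(1-\rho)\le\varepsilon^2$. This is all that Appendix C.2 uses about the exploration phase, so (2) holds under $\mathbb P'$ with $T_1$ in place of $T_0$.

We also have $\mathbb P'\le(1-\rho)^{-T_1}\mathbb P$. Hence $\mathbb P[A(t)\notin D]$ is bounded away from zero, and (b) fails even with $T_0=m$. □
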